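# Self-Concordant Integral Barriers for a Class of Convex Semi-Infinite Programs with Several Index Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite sum of self-concordant barriers is again a self-concordant barrier. Jarre showed that this rule fails when the sum becomes an integral.

We give a substitute for families of self-concordant barriers $-\log s(t,x)$ indexed by a cube of any dimension $k$. It applies when a strictly feasible point exists and the functions $s(\cdot,x)$ lie in a finite-dimensional space of analytic functions. The resulting barrier is obtained by minimizing over two matrices an explicit expression containing an integral over the cube and its faces.

For rational polynomial data and fixed $k$, the barrier and its first two derivatives can be evaluated deterministically in time polynomial in the input size and the number of digits required. For fixed $k$, this gives a computable barrier with parameter $O(N^2\log^2N)$ for the $N$-dimensional cone of polynomials of given degree that are nonnegative on the cube. It also gives a computable barrier with polynomial parameter for polynomially parametrized linear matrix inequalities of any order.

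**AMS subject classification.** Primary: 90C34, 90C51.

**Key words.** Interior method, semi-infinite program, self-concordance, nonnegative polynomial.

## 1. Introduction

Chebyshev approximation, filter design and robust optimization lead to problems with finitely many unknowns and a continuum of constraints. Early interior-point approaches [8, 16, 19] replaced sums over the constraints by integrals. Jarre [10] exhibited a linear example in the plane for which no integral of a scalar barrier of the slack is a self-concordant barrier. He proposed instead an implicit barrier formed from the local minimizers of the slack, without claiming self-concordance. He also noted that derivatives of the data with respect to the index then enter the Hessian.

Here we use such derivatives to construct a measure on the index set that moves with $x$, and we show that this leads to a self-concordant barrier. The constraints may be nonlinear. We consider

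$$\text{minimize}\quad c^Tx\quad\text{s.t.}\quad x\in\operatorname{cl}\mathcal S_t\quad\text{for}\quad t\in\Omega=[0,1]^k, \tag{1}$$

where $k\ge1$ and the sets $\mathcal S_t\subset\mathbb R^n$ are open and convex.

A convex $C^3$ function $F$ on an open convex set is a *$\nu$-self-concordant barrier*, with $\nu\ge1$, if it tends to infinity at every boundary point and its derivatives along every line satisfy

$$|F'''|\le 2(F'')^{3/2},\qquad (F')^2\le\nu F''. \tag{2}$$

We allow singular Hessians. On a bounded domain, path following with such a barrier reduces the bound on the optimality gap by a constant factor every $O(\sqrt\nu)$ Newton steps [15].

**Assumption 1** *Each $\mathcal S_t$ has a $\nu$-self-concordant barrier $F_t(x)=-\log s(t,x)$, and $\mathcal S:=\bigcap_t\mathcal S_t$ is not empty.*

**Assumption 2** *We have $s(t,x)=\phi(t)^Tq(x)$, where $q:\mathbb R^n\to\mathbb R^N$ is $C^3$ and $\phi:\Omega\to\mathbb R^N$ is $C^2$. The components of $\phi$ are linearly independent, and their span contains $1,t_1,\dots,t_k$.*

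The last condition can be met by adding at most $k+1$ components. Let $m$ be the dimension of the span of the products $\phi_i\phi_j$. Then $2\le N\le m\le N^2$.

The set $\mathcal S$ is open. Indeed, all $s(t,\cdot)$ are positive on a common ball around a point of $\mathcal S$, whereas $s(t,\cdot)$ vanishes on the boundary of $\mathcal S_t$. By convexity, the closure of $\mathcal S$ is the feasible set of (1).

Under these assumptions, Theorem 1 gives an explicit barrier for $\mathcal S$ whenever $\phi$ is analytic. If $\phi$ is polynomial of degree $d$, its parameter is

$$\vartheta=O\big(\nu^3Nm\,k^2\log^2(\nu Nd)\big). \tag{3}$$

Theorem 2 shows that it can be evaluated in deterministic polynomial time for rational polynomial data and fixed $k$.

The universal and entropic barriers [3, 12, 15] have parameter $O(n)$, but they are integrals over $n$-dimensional bodies. The sampling methods for evaluating them have cost polynomial in the reciprocal of the error; see [11]. For $k=1$, computable barriers come from Chebyshev systems [7] and from sums of squares [14]. Sums of squares cannot cover $k\ge2$: from degree six on, the cone of polynomials nonnegative on the cube has no semidefinite representation [17].

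The closest earlier construction is that of Lee and Sidford [11] for polytopes, which has a matrix version [18]. From it we take the idea of starting with a largest inscribed ellipsoid and using a $p$-th power penalty in the manner of Lewis [13]. Its parameter bound grows with the number of constraints and therefore gives nothing for (1). Our differentiation along curves of positive definite matrices is as in [9], and the proof of Lemma 3 adapts the supporting-hyperplane argument of Chern and Lashof [4].

Section 2 constructs the measure, Section 3 proves self-concordance, and Section 4 treats evaluation. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants in $O(\cdot)$ are absolute unless $k$ is declared fixed.

## 2. A curvature measure on the index set

Consider a relatively open face of $\Omega$ of dimension $j$, with coordinate derivatives $\partial_1,\dots,\partial_j$. Let $U(t)$ have the columns

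$$\phi\otimes\phi,\quad \partial_1(\phi\otimes\phi),\quad\dots,\quad\partial_j(\phi\otimes\phi).$$

By Assumption 2, it has rank $j+1$. For $M=B^TB\succ0$, let $P(t)$ be the orthogonal projector onto the range of $(B\otimes B)U(t)$. On this face put

$$d\sigma_M=J(t)\,dt,\qquad J^2=\det\big(\operatorname{tr}(\partial_iP\,\partial_lP)\big)_{i,l=1}^j. \tag{4}$$

Each vertex receives mass one. Summing over all faces, including the interior of $\Omega$, defines a measure $\sigma_M$. It is the volume swept out by the Gauss map $P$, and it does not depend on the choice of the factor $B$.

We need three properties: the measure varies slowly with $M$, its total mass is bounded, and it overlooks no constraint.

**Lemma 1** *If $B$ is replaced by $e^XB$ with $X$ symmetric, then $\sigma_M$ is multiplied by $e^{\ell_t(X)}$. The function $\ell_t$ extends holomorphically to complex symmetric $X$ with $\|X\|<1/32$, where $|\ell_t|\le k$. Consequently there is $\kappa=O(k)$ such that*

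$$\left|\frac{d^i}{d\tau^i}\ell_t(\tau X)\Big|_{\tau=0}\right|\le\kappa\|X\|^i,\qquad i=1,2,3. \tag{5}$$

*Proof.* Fix $t$. Let the columns of $W$ be a basis of $\ker U^T$, and put $Z_i=W^T\partial_iU$ and $\hat M=M\otimes M$. Differentiating the projector gives

$$\operatorname{tr}(\partial_iP\,\partial_lP)=2\operatorname{tr}\Big(Z_i^T(W^T\hat M^{-1}W)^{-1}Z_l(U^T\hat MU)^{-1}\Big).$$

If the $Z_i$ are linearly dependent, then $J(t)=0$ for every $M$, and we take $\ell_t=0$. We do the same at vertices. Otherwise, the Gram matrix in (4) is a compression of

$$2\big[(U^T\hat MU)\otimes(W^T\hat M^{-1}W)\big]^{-1}.$$

Call $A^{1/2}(I+E)A^{1/2}$ a perturbation of $A\succ0$ of relative size $\|E\|$. Compression does not increase relative size. Replacing $M$ by $B^Te^{2X}B$ perturbs $\hat M$ and $\hat M^{-1}$ by relative size at most $e^{1/8}-1$. The Kronecker product therefore changes by relative size at most $e^{1/4}-1$, and its inverse by less than $1/2$.

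Thus $\ell_t=\frac12\operatorname{tr}\log(I+E)$ with $E$ of order $j$ and $\|E\|<1/2$. This gives $|\ell_t|\le k$, and Cauchy's estimate gives (5). ∎

**Assumption 3** *There is a number $D$ with $\sigma_M(\Omega)\le D$ for all $M\succ0$.*

**Lemma 2** *Assumption 3 holds if $\phi$ is real analytic near $\Omega$. If $\phi$ is polynomial of degree at most $d$, one may take $D=(17kdN^4)^k$.*

*Proof.* By the Cauchy–Binet formula, $J$ is at most the sum of the absolute Jacobians of the maps formed by $j$ entries of $P$. There are at most $N^{4j}$ such maps, and their values lie in $[-1,1]^j$. By the area formula, each contributes at most $2^j$ times the largest number of regular preimages of a point.

In the polynomial case, the entries of $P$ have numerators and a common positive denominator of degree at most $8kd$. Bézout's theorem bounds the number of regular preimages by $(8kd)^j$. Summing over the faces gives $(2+16kdN^4)^k\le D$.

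In the analytic case, the sets of regular preimages form a family of discrete sets, parametrized by $B$ and the image point, that is definable in the o-minimal structure $\mathbb R_{\rm an}$. The cardinalities in such a family are uniformly bounded [6]. ∎

For $x\in\mathcal S$ define

$$v(t)=\frac{B\phi(t)}{s(t,x)},\qquad z=B^{-T}q(x),\qquad\text{so that}\qquad z^Tv(t)=1. \tag{6}$$

**Lemma 3** *Suppose $\|v(t)\|\le1$ on $\Omega$. For $t_0\in\Omega$ and $0<\rho\le1$, the set $\mathcal B=\{t:\|v(t)-v(t_0)\|\le\rho\}$ satisfies*

$$\sigma_M(\mathcal B)\ge\left(\frac{\rho}{N\|z\|}\right)^{10k}.$$

*Proof.* Put $\omega=N\|z\|/\rho\ge2$, $v_0=v(t_0)$ and $\zeta=z\otimes z$. The vector

$$\xi=\frac{4N}{\rho^2}\big(\operatorname{vec}I-2z\otimes v_0+\|v_0\|^2\zeta\big)$$

satisfies $\|\xi\|\le12\omega^2$ and $\xi^T(v\otimes v)=4N\rho^{-2}\|v-v_0\|^2$.

Let $\gamma$ be a standard Gaussian vector in $\zeta^\perp$. With probability at least $3/4$ we have $\|\gamma\|\le2N$. For such $\gamma$, put

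$$\mu=\min_t\,(\xi+\gamma)^T(v\otimes v),\qquad \eta=\xi+\gamma-\mu\zeta.$$

Comparison with $t_0$ shows that $|\mu|\le2N$ and that every minimizer $t^*$ lies in $\mathcal B$. Hence $|\mu|\|\zeta\|\le\omega^2$ and $\|\eta\|\le14\omega^2\le\omega^6$.

The function $\eta^T(B\phi\otimes B\phi)$ is nonnegative on $\Omega$ and vanishes at $t^*$. Its derivatives along the open face containing $t^*$ vanish there too. Therefore $P(t^*)\eta=0$.

Cover $[-\omega^2,\omega^2]$ by $\lceil\omega^2\rceil$ intervals of length two. There is then a number $\mu_0$ such that

$$\|\gamma\|\le2N,\qquad |\mu-\mu_0|\,\|\zeta\|\le1$$

hold with probability at least $\frac35\omega^{-2}$. Let $\mathcal N$ be the set of the corresponding vectors $\eta$, and put $\eta_0=\xi-\mu_0\zeta$. The orthogonal projection of $\eta-\eta_0$ onto $\zeta^\perp$ is $\gamma$, and $\|\eta-\eta_0\|^2\le\|\gamma\|^2+1$. Projection does not increase Hausdorff measure, so

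$$(2\pi)^{-(N^2-1)/2}\int_{\mathcal N}e^{-\|\eta-\eta_0\|^2/2}\,d\mathcal H^{N^2-1}\ \ge\ \tfrac35e^{-1/2}\omega^{-2}\ \ge\ \omega^{-4}. \tag{7}$$

Over a face of dimension $j$, the pairs $(t,\eta)$ with $P(t)\eta=0$ form a $C^1$ vector bundle of total dimension $N^2-1$. The Jacobian of $(t,\eta)\mapsto\eta$ is

$$\|(\partial_1P)\eta\wedge\dots\wedge(\partial_jP)\eta\|\le\|\eta\|^jJ(t).$$

The set $\mathcal N$ is covered by the images of pairs with $t\in\mathcal B$ and $\|\eta\|\le\omega^6$. The Gaussian integral over a fibre is at most $(2\pi)^{(N^2-1)/2}$. By the area formula, the left side of (7) is therefore at most $\omega^{6k}\sigma_M(\mathcal B)$. Thus $\sigma_M(\mathcal B)\ge\omega^{-6k-4}\ge\omega^{-10k}$. ∎

## 3. The barrier function and its self-concordance

Let $c_0$ be a sufficiently large absolute even integer, and put

$$\lambda=16\nu m,\qquad p=c_0\big(k\lceil\log_2(\nu N)\rceil+\lceil\log_2D\rceil\big).$$

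In particular, $p\ge\kappa$, $p>40k$ and $2^{-p}D\le1/4$.

For $x\in\mathcal S$, consider matrices $M\succ0$ of order $N$ and $H\succ0$ of order $N^2$ such that $\phi^TM\phi<s^2$ on $\Omega$. With $Z=(M\otimes M)^{-1}H$, define

$$\begin{aligned}
f(x,M,H)={}&-\frac\lambda2\log\det M+\frac12\big(\operatorname{tr}Z-\log\det Z\big)\\
&+\frac1p\int_\Omega\frac{\big((\phi\otimes\phi)^TH(\phi\otimes\phi)\big)^{p/2}}{\big(s(t,x)^2-\phi^TM\phi\big)^p}\,d\sigma_M(t),\\
\varphi(x)={}&\min_{M,H}f(x,M,H).
\end{aligned} \tag{8}$$

The matrix $M$ describes an ellipsoid of positive functions centred at $s(\cdot,x)$. The integral keeps this ellipsoid away from the constraints, and $H$ distributes the weight among them. The large factor $\lambda$ will compensate for the nonconvex dependence of $\sigma_M$ on $M$.

Write $M=B^TB$ and $H=C^TC$. In addition to (6), put

$$K=C(B\otimes B)^{-1},\quad \delta=1-\|v\|^2,\quad y=\frac{K(v\otimes v)}{\delta},\quad u=\frac y{\|y\|},\quad dw=\|y\|^p\,d\sigma_M.$$

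Then

$$f=-\lambda\log|\det B|+\Big(\tfrac12\|K\|_F^2-\log|\det K|\Big)+\frac{w(\Omega)}p. \tag{9}$$

**The minimum exists.** Fix $x$. The condition $\|B\phi\|<s$ bounds $B$, so each of the three terms in (9) is bounded below. On a sublevel set each term is therefore bounded above, and $B^{\pm1}$, $K^{\pm1}$ and $z$ are bounded.

Since $\|v\|\ge1/\|z\|$, the product $\delta\|y\|$ is bounded away from zero. Apply Lemma 3 at a minimizer of $\delta$, with $\rho=\min\delta$. On $\mathcal B$ we have $\delta\le3\rho$, so $w(\Omega)$ is at least a positive constant times $\rho^{10k-p}$. Hence $\min\delta$ is bounded away from zero, and the sublevel sets are compact.

**Derivatives.** Primes denote derivatives at $\tau=0$ along the curve

$$(x+\tau h,\ e^{\tau X}B,\ e^{\tau Y}C),\qquad X=X^T,\quad Y=Y^T. \tag{10}$$

We write $F$ for $F_t$ and put

$$\hat X=X\otimes I+I\otimes X,\qquad R=\tfrac12\|K\|_F^2,\qquad Q=\|v\|^2,$$

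$$\Phi=2F-\log\delta,\qquad g(\tau)=\log\|e^{\tau Y}u\|,\qquad G=g+\Phi+\ell/p,$$

where $u$ in the definition of $g$ is taken at $\tau=0$. Along (10), the measure $w$ is multiplied by $e^{p(G(\tau)-G(0))}$. Consequently,

$$\begin{aligned}
f'&=-\lambda\operatorname{tr}X+\operatorname{tr}\big(Y(KK^T-I)\big)+\operatorname{tr}\big(\hat X(I-K^TK)\big)+\int G'\,dw,\\
f''&=R''+\int\big(G''+pG'^2\big)\,dw,\\
f'''&=R'''+\int\big(G'''+3pG'G''+p^2G'^3\big)\,dw.
\end{aligned} \tag{11}$$

In eigenbases of $Y$ and $\hat X$, both $R$ and $e^{2g}$ are nonnegative combinations of exponentials. This gives

$$\begin{gathered}
R''=2\|YK-K\hat X\|_F^2,\qquad |R'''|\le2(\|Y\|+2\|X\|)R'',\\
g'=u^TYu,\qquad g''=2(\|Yu\|^2-g'^2),\qquad |g'''|\le4\|Y\|g''.
\end{gathered} \tag{12}$$

Direct differentiation also gives

$$\begin{aligned}
\Phi'&=2F'+\frac{Q'}\delta=\frac{2(F'+v^TXv)}\delta,\\
\Phi''&=2F''+\frac{Q''}\delta+\Big(\frac{Q'}\delta\Big)^2=\frac{2F''+4\|(X+F'I)v\|^2}\delta+\Big(\frac{Q'}\delta\Big)^2.
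\end{aligned} \tag{13}$$

From (2), (13) and $\|v\|\le1$ we obtain

$$\frac{2F''}\delta\le\Phi'',\qquad \frac{\|Xv\|^2}\delta\le\nu\Phi'',\qquad \Phi'^2\le4\nu\Phi''. \tag{14}$$

Let $\nabla f$ represent the linear form $(X,Y)\mapsto f'$, for $h=0$, in the Frobenius inner product. Its $Y$-component is

$$E=KK^T+\int uu^T\,dw-I.$$

**Lemma 4** *Suppose $\|E\|_F\le1/4$. Then $\|K\|\le2$ and $w(\Omega)\le2m$. For $h=0$ and $Y=0$,*

$$\left|f'+\lambda\operatorname{tr}X-2\int\frac{v^TXv}\delta\,dw\right|\le6m\|X\|. \tag{15}$$

*Suppose in addition that*

$$\int\frac{\|v\|^2}\delta\,dw\le\lambda N,\qquad\|z\|^2\le16N. \tag{16}$$

*Then $\delta\ge\delta_0:=1/(768\lambda N)$ on $\Omega$, and every function $\chi=\xi^T(v\otimes v)/\delta$ satisfies*

$$\max_\Omega\chi^2\le16\Big(2\|\xi\|^2+8\int\chi^2\,dw\Big). \tag{17}$$

*Proof.* Both $KK^T$ and $\int uu^Tdw$ are at most $\frac54I$. The vectors $u(t)$ span a space of dimension $m$, so $w(\Omega)\le\frac54m$. The matrices $I-K^TK$ and $I-KK^T$ have the same nuclear norm, which is at most $w(\Omega)+N\|E\|_F\le2m$. Now (15) follows from (5), (11) and (13).

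Let $\Gamma=\max\|y\|$ and $\hat\xi=K^{-T}\xi$, so that $\chi=y^T\hat\xi$. The set where $\|y\|<1/2$ has $w$-measure at most $2^{-p}D\le1/4$. Hence

$$\tfrac34\|\hat\xi\|^2\le\|\xi\|^2+\int(u^T\hat\xi)^2dw\le\|\xi\|^2+4\int\chi^2dw+\tfrac14\|\hat\xi\|^2.$$

This proves (17) with $\Gamma^2$ in place of $16$.

Take $\xi=z\otimes z$, so that $\chi=1/\delta$, and let $T=\max(1/\delta)\ge1$. By (16), $\int\delta^{-1}dw\le2\lambda N$. Therefore $T^2\le\Gamma^2(512N^2+16\lambda NT)$, which implies

$$T\le48\lambda N\Gamma^2.$$

It remains to show $\Gamma\le4$. Suppose not. Choose $t_0$ with $\|y(t_0)\|=\Gamma$, and apply Lemma 3 with $\rho=\delta(t_0)/8$. On $\mathcal B$ we have

$$\delta\le\tfrac54\delta(t_0),\qquad\|K(v\otimes v)\|\ge(\Gamma-\tfrac12)\delta(t_0),$$

so $\|y\|\ge\Gamma/2\ge\sqrt\Gamma$. It follows that

$$2m\ge w(\mathcal B)\ge\Gamma^{p/2}\big(1536\lambda N^3\Gamma^2\big)^{-10k}.$$

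Since $\Gamma>4$, $m\le N^2$ and $\lambda\le16\nu N^2$, this is impossible for sufficiently large $c_0$. ∎

Call $(M,H)$ *nearly stationary* if $\|\nabla f\|_F\le1/4$. At such a point, applying (15) to rank-one projectors $X$ gives

$$\frac\lambda4I\preceq\int\frac{vv^T}\delta\,dw\preceq\lambda I. \tag{18}$$

Taking the trace, and then testing with $z$, gives

$$\int\frac{\|v\|^2}{\delta}\,dw\le\lambda N,\qquad\int\frac{dw}\delta\le2\lambda N,\qquad\|z\|^2\le8N. \tag{19}$$

Thus all conclusions of Lemma 4 hold at nearly stationary points.

**Lemma 5** *At a nearly stationary point, every curve (10) satisfies $f''\ge0$ and*

$$\|X\|_F^2+\|Y\|_F^2=O(\nu f''),\qquad |f'''|=O\big(p\sqrt\nu\,(f'')^{3/2}\big),$$

$$\Big(2\int\frac{F'}\delta\,dw\Big)^2\le8\nu\lambda Nf''.$$

*Proof.* Collect the nonnegative terms of $f''$ in

$$A=R''+\int\big(g''+\Phi''+pG'^2\big)\,dw.$$

1.) *The moving measure.* By (14) and (18),

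$$\|X\|_F^2\le\frac{4\nu A}\lambda=\frac A{4m}.$$

Hence $p^{-1}\int|\ell''|\,dw\le2m\|X\|^2\le A/2$, and so $f''\ge A/2$.

By (2) and (14),

$$\int\frac{F''}\delta\,dw\le\frac A2,\qquad\int\frac{F'^2}\delta\,dw\le\frac{\nu A}2. \tag{20}$$

The last assertion of the lemma now follows from (19) and the Cauchy–Schwarz inequality.

2.) *Pointwise bounds.* By Assumption 2, there are vectors $\xi_1,\xi_2$, independent of $t$, with

$$F'=-s'/s=v^T\xi_1,\qquad F'^2-F''=s''/s=v^T\xi_2.$$

From (18) and (20) we get $\|\xi_1\|^2\le A/(8m)$ and

$$\|\xi_2\|^2\le\frac4\lambda\|\xi_2\|\int\frac{F'^2+F''}\delta\,dw\le\frac A{4m}\|\xi_2\|.$$

Thus $F'^2\le A$ and $F''\le A$ throughout $\Omega$.

By (13), $\Phi'=\xi^T(v\otimes v)/\delta$ with $\xi=2(\xi_1\otimes z+\operatorname{vec}X)$. Since $N\le m$, (19) gives $\|\xi\|^2\le10A$. By (14), $\int\Phi'^2dw\le4\nu A$. Hence (17) yields $\max\Phi'^2=O(\nu A)$.

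3.) *The matrix $Y$.* The identity $g'=G'-\Phi'-\ell'/p$ gives $\int g'^2dw=O(\nu A)$. By (12), $\int\|Yu\|^2dw=O(\nu A)$ as well. Moreover, $\|\hat X\|_F^2\le4N\|X\|_F^2\le A$, so

$$\|YK\|_F^2\le R''+2\|K\hat X\|_F^2\le9A.$$

Therefore

$$\tfrac34\|Y\|_F^2\le\|YK\|_F^2+\int\|Yu\|^2dw=O(\nu A).$$

This proves the first estimate.

4.) *The third derivative.* By the preceding steps, there is $\theta=O(\sqrt{\nu A})$ that bounds

$$\|X\|,\quad\|Y\|,\quad|F'|,\quad\sqrt{F''},\quad|Q'/\delta|,\quad|G'|$$

on all of $\Omega$. Use an eigenbasis of $X$, and let $\beta_i$ be the eigenvalues of $X+F'I$. Then

$$Q''=\sum_iv_i^2(4\beta_i^2+2F''),\qquad Q'''=\sum_iv_i^2(8\beta_i^3+12\beta_iF''+2F''').$$

By (2), $|Q'''|\le14\theta Q''$. Consequently,

$$|\Phi'''|=\left|2F'''+\frac{Q'''}\delta+\frac{3Q'Q''}{\delta^2}+2\Big(\frac{Q'}\delta\Big)^3\right|\le17\theta\Phi''.$$

Also $p^{-1}\int|\ell'''|\,dw\le\theta A/2$. Substituting these estimates and (12) into (11) gives $|f'''|=O(p\theta A)$. Since $A\le2f''$, the proof is complete. ∎

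**Elimination of the matrices.** For fixed $x$, the domain of $f$ is convex, its sublevel sets are compact, and by Lemma 5 every stationary point is a nondegenerate local minimum. The basins of attraction of the negative gradient flow are thus disjoint open sets covering a connected domain. Hence there is exactly one stationary point. By the implicit function theorem it is a $C^2$ function of $x$. Since $D\varphi=D_xf$ at that point, $\varphi$ is $C^3$.

Fix $x$ and $h$, and use the coordinates $(B^Te^{2X}B,\ C^Te^{2Y}C)$ around the minimizer for $x$. The minimizer for $x+\tau h$ has coordinates $\tau(X,Y)+O(\tau^2)$ for some $X,Y$. Along the corresponding curve (10), stationarity of the minimizer implies that $f$ exceeds $\varphi(x+\tau h)$ by a term of order $\tau^4$. The first three derivatives of $f$ and $\varphi$ therefore agree at zero. In particular,

$$D\varphi(x)[h]=2\int\frac{DF_t(x)[h]}{\delta(t)}\,dw(t). \tag{21}$$

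Lemma 5 now gives

$$\varphi''\ge0,\qquad|\varphi'''|=O\big(p\sqrt\nu\,(\varphi'')^{3/2}\big),\qquad(\varphi')^2\le8\nu\lambda N\varphi''.$$

Finally, let $x$ approach a boundary point of $\mathcal S$. Since $\mathcal S$ is open, this point lies on the boundary of some $\mathcal S_{t_1}$, and $s(t_1,x)\to0$. Complete $\phi(t_1)$ to a basis $\phi(t_1),\dots,\phi(t_N)$. Hadamard's inequality gives

$$|\det B|\,\big|\det(\phi(t_1),\dots,\phi(t_N))\big|\le\prod_is(t_i,x)\longrightarrow0.$$

The last two terms in (9) are nonnegative, so $\varphi(x)\to\infty$. We have proved the following theorem.

**Theorem 1** *There is an absolute integer $c_1$ such that, under Assumptions 1–3, the function $c_1\nu p^2\varphi$ defined by (8) is a $\vartheta$-self-concordant barrier for $\mathcal S$, with*

$$\vartheta=O\Big(\nu^3Nm\big(k\log(\nu N)+\log D\big)^2\Big).$$

*Assumption 3 holds whenever $\phi$ is analytic near $\Omega$. For polynomial $\phi$ of degree at most $d$, the choice of $D$ in Lemma 2 gives (3).*

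**Discussion**

By (21), the gradient of $\varphi$ at each point equals that of a weighted integral barrier $\int F_t\,d\mu$, with the measure $d\mu=2\delta^{-1}dw$ held fixed. In Jarre's example [10], the nearly active indices form an interval whose length tends to zero, and the ordinary integral loses sight of them. Here, (19) makes the lower bound in Lemma 3 independent of $x$.

We note three special cases, each under the assumption of strict feasibility.

1.) *Linear constraints.* For $s=b(t)-a(t)^Tx$ we have $\nu=1$ and $N\le n+k+2$. Theorem 1 applies to all analytic $a,b$. For polynomial data of degree at most $d$,

$$\vartheta=O\big(k^2N^3\log^2(Nd)\big).$$

The degree enters only through its logarithm.

2.) *Nonnegative polynomials.* Let $x$ be the coefficient vector of a polynomial $s(\cdot,x)$ of degree at most $d$. Then $n=N=\binom{d+k}k$ and $m=\binom{2d+k}k\le2^kN$. The cone of polynomials nonnegative on $\Omega$ thus has a barrier of the form (8) with

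$$\vartheta=O\big(2^kk^2N^2\log^2N\big).$$

3.) *Matrix inequalities.* Let $\mathcal S_t=\{x:A_0(t)+\sum_ix_iA_i(t)\succ0\}$, with symmetric matrices of order $r$ whose entries are polynomials of degree at most $d$. Take $s$ to be the determinant, $\nu=r$, and $\phi$ to be the monomials of degree at most $rd$. For fixed $k$,

$$\vartheta=O\big(r^3(rd)^{2k}\log^2(2rd)\big),$$

independently of $n$.

## 4. Evaluation of the barrier function

From now on $k$ is fixed, $\nu$ is an integer, and $\phi$ is polynomial of degree at most $d$ with rational coefficients. We take $D$ from Lemma 2. Polynomials are encoded densely.

In a fixed number of variables, quantifier elimination and cylindrical decomposition, including formulas for the cells, take polynomial time [1, 5]. We first use this to compute integrals. The subdivision below is in the spirit of the analytic parametrizations in [2, 20].

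**Lemma 6** *Let a quantifier-free formula with integer coefficients describe the graph of $\psi:[0,1]^k\to[-1,1]$. For fixed $k$, the integral of $\psi$ can be computed with error $2^{-L}$ in time polynomial in $L$ and the length of the formula.*

*Proof.* We use induction on $k$. For $k=0$, the task is to approximate a real algebraic number.

Write $t=(t',\tau)$, and let $y$ denote the value of the function. Multiply the nonzero polynomials in the formula by one another and by $y^2-4$. Let $\Pi(t',\tau,y)$ be the squarefree part of this product. It vanishes on the graph, since the graph has no interior points. Let $\Delta(t',\tau)\not\equiv0$ be the resultant of $\Pi$ and $\partial_y\Pi$ with respect to $y$.

Outside a null set of $t'$, the polynomial $\Delta(t',\cdot)$ is nonzero. List the real parts of its complex roots that lie in $(0,1)$, together with the endpoints, as

$$0=\alpha_0(t')\le\alpha_1(t')\le\dots\le\alpha_b(t')=1.$$

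Here $b=1+\deg\Delta$, and the list is padded with ones. On the null set we put $\alpha_i=1$ for $i\ge1$. Formulas for these functions can be computed in polynomial time.

In the strip $\alpha_i<\operatorname{Re}\tau<\alpha_{i+1}$, the roots of $\Pi$ in $y$ are simple and holomorphic. Each irreducible factor of $\Pi$ vanishes either identically or nowhere on a given root. Hence the formula has constant truth value along each real root, and $\psi$ coincides with one root on $(\alpha_i,\alpha_{i+1})$. Its extension to the strip omits the values $2$ and $-2$, since these are other roots.

By Schottky's theorem, a holomorphic function on a disc that omits $\pm2$ and has modulus at most one at the centre is bounded by an absolute constant on the concentric disc of half the radius.

Rescale $(\alpha_i,\alpha_{i+1})$ to $(0,1)$ and discard length $2^{-L}$ at each end. Divide the rest into $O(L)$ intervals with rational endpoints, each of length at most one tenth of its distance from $\{0,1\}$. By Cauchy's estimate, interpolation at $L$ equally spaced points on each interval has error $O(2^{-L})$. We obtain rational nodes $\theta_j$ and weights $\omega_j$ of polynomial bit length, independent of $t'$, such that

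$$\int_0^1\psi(t',\tau)\,d\tau=\sum_{i,j}\omega_j(\alpha_{i+1}-\alpha_i)\,\psi\big(t',\alpha_i+\theta_j(\alpha_{i+1}-\alpha_i)\big)+O(2^{-L}).$$

There are polynomially many terms. Each is $\omega_j$ times a function of $t'$ with values in $[-1,1]$, whose graph can be computed by quantifier elimination. Apply the induction hypothesis to these functions, with polynomially increased precision. ∎

Now let $x\in\mathcal S$, and suppose that $q(x)$, $Dq(x)$ and $D^2q(x)$ are given and rational. Write "poly" for a polynomial bound in $n,d,\nu,L$ and the bit length of these data and of $\phi$.

Since $p$ is even, for rational $B,C$ the integrands in $f$ and its first two derivatives are rational functions of $t$ multiplied by $J$. Their degrees and bit lengths are polynomial. Quantifier elimination bounds them by $2^{\rm poly}$, so Lemma 6 computes their integrals. It remains to find the minimizing matrices.

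**Starting point.** Quantifier elimination gives $\min_ts(t,x)\ge2^{-\rm poly}$. Start with $K=I$ and $B=\epsilon I$, where $\epsilon=2^{-\rm poly}$ is chosen so that $\|v\|\le1/2$. The initial value of $f$ is at most poly.

Every admissible $M$ satisfies $\operatorname{tr}(M\int\phi\phi^Tdt)\le\int s^2dt$, and hence $\|B\|\le2^{\rm poly}$. By (9), on the initial sublevel set,

$$|f|,\ \|K\|,\ w(\Omega)\le{\rm poly},\qquad\|B^{\pm1}\|,\ \|C^{\pm1}\|\le2^{\rm poly}. \tag{22}$$

We maintain $\min\delta\ge\delta_0/4$. By (11)–(13) and Lemma 1, the gradient $\nabla f$ is then polynomially bounded and polynomially Lipschitz within distance $1/{\rm poly}$ in the coordinates $(X,Y)$.

**Descent.** In each iteration, try a step (10) with $h=0$ and sufficiently small $\tau=1/{\rm poly}$ in each of the four directions

$$(X,Y)=-\nabla f,\qquad(0,-E),\qquad(-I,0),\qquad\Big(\frac{zz^T}{\|z\|^2}-\frac I{4N},\,0\Big).$$

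Among the results with $\min\delta\ge\delta_0/4$, keep the one with the least value of $f$.

If $\min\delta\ge\delta_0/2$, the first step is admissible and reduces $f$ by at least $\|\nabla f\|_F^2/{\rm poly}$. Otherwise, Lemma 4 leaves three cases.

1.) If $\|E\|_F>1/4$, the second direction has $f'<-1/16$ and leaves $\delta$ unchanged.

2.) If $\|E\|_F\le1/4$ and $\int\|v\|^2\delta^{-1}dw>\lambda N$, the third direction increases $\delta$. By (15), it has $f'\le-\lambda N+6m\le-1$.

3.) If $\|E\|_F\le1/4$ and $\|z\|^2>16N$, the fourth direction satisfies

$$\operatorname{tr}X=\tfrac34,\qquad\|X\|\le1,\qquad v^TXv\le\frac{1-4\|v\|^2}{16N}\le\frac\delta{16N}.$$

By (15), it has $f'\le-1$. A short step increases $\delta$ wherever $\delta\le1/2$, and is therefore admissible.

In each of the three cases, $f$ decreases by at least $1/{\rm poly}$.

If $\|\nabla f\|_F$ is below a suitable inverse polynomial, a whole coordinate ball of inverse polynomial radius consists of nearly stationary points. Applying Lemma 5 along its radii shows that the minimizer lies at distance $O(\nu\|\nabla f\|_F)$ and that

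$$f-\varphi(x)=O(\nu\|\nabla f\|_F^2).$$

Thus every iteration reduces $f$ by at least $\min\{1,f-\varphi(x)\}/{\rm poly}$. After polynomially many iterations, the minimizer is known to any prescribed polynomial number of bits.

By (22), rounding the updated matrices to polynomially many bits changes their coordinates by an exponentially small amount. Such errors, and those in the integrals and exponentials, can be kept below half the guaranteed decrease until the desired accuracy is reached. They also preserve admissibility, since the steps used above either leave $B$ unchanged or have an inverse polynomial margin.

At the minimizer, $D\varphi=D_xf$, and $D^2\varphi$ is the Schur complement of the $(X,Y)$-block of the Hessian of $f$. By Lemma 5, the inverse of that block has norm $O(\nu)$. Both expressions are therefore $2^{\rm poly}$-Lipschitz near the minimizer. This proves our second theorem.

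**Theorem 2** *Let $k$ be fixed. Suppose Assumptions 1 and 2 hold with integer $\nu$ and with $\phi$ a rational polynomial map of degree at most $d$. Take $D$ from Lemma 2. Given $\phi$ and rational values $q(x),Dq(x),D^2q(x)$ at a point $x\in\mathcal S$, the value, gradient and Hessian of the barrier of Theorem 1 can be computed deterministically with absolute error $2^{-L}$. The number of bit operations is polynomial in $n,d,\nu,L$ and the bit length of the input.*

**Discussion**

For rational polynomial data and rational $x$, Theorem 2 applies to all three examples of Section 3. In the matrix case, $q(x)$ and its derivatives are obtained by interpolating determinants, so the time is also polynomial in the order $r$.

The exponent in the running time depends on $k$, and we make no claim of practical efficiency. For general analytic data we have proved self-concordance, but no bound on the evaluation time. Finally, our parameter exceeds the value $n$ attained by the universal barrier. We have not determined whether integrals over the index set can attain a nearly linear parameter.

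## References

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, Berlin, 2006).

[2] G. Binyamini and D. Novikov, "Complex cellular structures", *Annals of Mathematics* 190 (2019), 145–248.

[3] S. Bubeck and R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier", arXiv:1412.1587 (2014).

[4] S.-S. Chern and R.K. Lashof, "On the total curvature of immersed manifolds", *American Journal of Mathematics* 79 (1957), 306–318.

[5] G.E. Collins, "Quantifier elimination for real closed fields by cylindrical algebraic decomposition", *Lecture Notes in Computer Science* 33 (1975), 134–183.

[6] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Mathematical Journal* 84 (1996), 497–540.

[7] L. Faybusovich, "Self-concordant barriers for cones generated by Chebyshev systems", *SIAM Journal on Optimization* 12 (2002), 770–781.

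[8] M.C. Ferris and A.B. Philpott, "An interior point algorithm for semi-infinite linear programming", *Mathematical Programming* 43 (1989), 257–276.

[9] H. Hirai, H. Nieuwboer and M. Walter, "Interior-point methods on manifolds: theory and applications", *Proceedings of FOCS* (2023).

[10] F. Jarre, "Comparing two interior-point approaches for semi-infinite programs", Report, Universität Trier (1999).

[11] Y.T. Lee and A. Sidford, "Solving linear programs with $\widetilde O(\sqrt{\rm rank})$ linear system solves", arXiv:1910.08033 (2019).

[12] Y.T. Lee and M.-C. Yue, "Universal barrier is $n$-self-concordant", arXiv:1809.03011 (2018).

[13] D.R. Lewis, "Finite dimensional subspaces of $L_p$", *Studia Mathematica* 63 (1978), 207–212.

[14] Yu. Nesterov, "Squared functional systems and optimization problems", in *High Performance Optimization* (Kluwer, Dordrecht, 2000), 405–440.

[15] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

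[16] U. Schättler, "An interior-point method for semi-infinite programming problems", *Annals of Operations Research* 62 (1996), 277–301.

[17] C. Scheiderer, "Spectrahedral shadows", *SIAM Journal on Applied Algebra and Geometry* 2 (2018), 26–44.

[18] Z. Song and R. Zhang, "A matrix Lee-Sidford barrier and faster semidefinite programming", arXiv:2611.30757 (2026).

[19] M.J. Todd, "Interior-point algorithms for semi-infinite programming", *Mathematical Programming* 65 (1994), 217–245.

[20] Y. Yomdin, "Analytic reparametrization of semi-algebraic sets", *Journal of Complexity* 24 (2008), 54–76.
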